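# A SHORT PROOF OF ROSS'S SEARCH AND STOP THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of finitely many boxes, in box $j$ with probability $p_j$. Each search of box $j$ costs $c_j>0$ and, if the object is there, detects it with probability $\alpha_j$. Detection in box $j$ pays $R_j$, and the searcher may give up at any time. Ross proved that an optimal strategy either begins with a box maximizing $\alpha_jp_j/c_j$ or avoids all such boxes, and that with equal rewards it either begins with such a box or makes no search. We derive both statements from one elementary inequality, without dynamic programming, posterior probabilities, or the solution of the problem without stopping. For the second statement it is enough that some maximizing box carry the largest reward.

## 1. Introduction and Summary

We work in the model of Ross [6]. There are $m<\infty$ boxes, and box $j$ holds the object with probability $p_j$, where $\sum p_j=1$. Each search of box $j$ costs $c_j>0$. If the object is there, the search detects it with probability $\alpha_j\in[0,1]$, independently of other searches. Detection in box $j$ ends the process and pays a real number $R_j$. The searcher may quit at any time, and wishes to minimize expected cost minus expected reward. Call a box *leading* if it maximizes $\alpha_jp_j/c_j$.

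When quitting is not allowed, Blackwell (see [5]) and Black [1] showed that one should always search a box that is leading for the current posterior. Chew [2] allowed quitting in a model with unit costs. Ross treated general costs and rewards, and his main results are Theorems 5.2 and 5.4 of [6]. (We use the numbering of the 1968 report.)

Ross's proof is the simplest known to us; we have not been able to consult the textbook account of the subject in [8, Section 5.1]. It obtains an optimal strategy from Strauch's theory of negative dynamic programming [9], and a criterion for continuing from a functional equation. It then shows that a leading box gets searched, by Blackwell's theorem in one case and by a comparison of posteriors in another. Finally, an induction on adjacent interchanges brings that search to the front.

Our proof rests on the observation that a block of searches with total cost $C$ succeeds with probability at most $C\max_j\alpha_jp_j/c_j$. We use this twice: to move a leading box to the front in a single step, and to add that box when it is missing. The only outside facts needed are that a countable product of finite sets is compact, and that a lower semicontinuous function on a compact space attains its minimum.

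Several ingredients are old. Working with the unconditional success probability of each search comes from Black [1] and Kadane [3]. The interchange argument goes back to Smith [7], and Kadane and Simon [4] interchange whole blocks. The plan of appending a search and then moving it forward is Ross's. What we have not seen elsewhere is inequality (5) below. It justifies the appended search by comparing the whole strategy with not searching at all, and it lets one argument prove both theorems.

Section 2 proves that an optimal strategy exists. Section 3 gives an example showing how ties must be handled in the statements. Section 4 proves the main theorems.

## 2. Optimal Strategy

As in [6], a strategy is a list of boxes $\delta=(\delta_1,\dots,\delta_s)$, $0\le s\le\infty$, followed until the object is found or the list runs out. We say that $\delta$ *searches* $j$ if $j$ occurs in the list.

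Call the $n$th search of box $j$ the *look* $(j,n)$. Imagine that the location of the object and the outcomes of all looks are drawn in advance. Say that $(j,n)$ *wins* if the object is in box $j$ and this is the first look there to detect it. At most one look wins, and

$$\Pr[(j,n)\text{ wins}]=p_j\alpha_j(1-\alpha_j)^{n-1}\le\alpha_jp_j. \tag{1}$$

A strategy finds the object exactly when one of its looks wins.

Let $q_t$ be the probability that the $t$th look of $\delta$ wins. Let $u_t$ be the probability that a $t$th search is made, so that $u_t=0$ for $t>s$. The *risk* of $\delta$ is

$$f(\delta)=\sum_{t=1}^{s}c_{\delta_t}u_t-\sum_{t=1}^{s}R_{\delta_t}q_t .$$

The first sum may be infinite. The second converges absolutely and is bounded in absolute value by $M=\max_j|R_j|$. A strategy is *optimal* if it minimizes $f$. The empty strategy has risk $0$, so an optimal strategy has risk at most $0$.

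**Lemma 2.1:** An optimal strategy exists.

**Proof:** Pad finite strategies with zeros. The strategies then form a closed, hence compact, subset of $\{0,1,\dots,m\}^{\mathbb N}$. Put

$$g_n(\delta)=f(\delta_1,\dots,\delta_{\min(n,s)})-Mu_{n+1}.$$

This depends on only $n+1$ coordinates of $\delta$, so it is continuous. The searches after the $n$th earn an expected reward of at most $Mu_{n+1}$, so $g_n\le f$. Also $g_n(\delta)\to f(\delta)$, because $u_n\to0$ unless $f(\delta)=\infty$. Hence $f=\sup_n g_n$ is lower semicontinuous and attains its minimum. Q.E.D.

## 3. A Counter-Example

Suppose that $i$ is the only leading box. Read literally, Corollary 5.3 of [6] says that either all optimal strategies begin with $i$ or none of them searches $i$. A variant of Ross's Examples 1 and 2 shows that this can fail when there is a tie.

**Example:** Let $m=2$, $\alpha=(1,1)$, $p=(\tfrac12,\tfrac12)$, $c=(1,2)$ and $R=(0,6)$. Only box 1 is leading. A repeated search is useless, so it suffices to compare the empty strategy, $(1)$, $(2)$, $(1,2)$ and $(2,1)$. Their risks are $0,\ 1,\ -1,\ -1$ and $-\tfrac12$. Thus $(2)$ and $(1,2)$ are both optimal.

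The alternative must therefore be stated for each optimal strategy separately, as in the abstract of [6]. We prove it in that form. Ross's Theorems 5.2 and 5.4 and his Corollary 5.5 need no change.

## 4. Main Theorems

Fix a leading box $i$ and put $\lambda=\alpha_ip_i/c_i$. For a strategy $\delta$, let $\delta'$ be obtained by deleting the first occurrence of $i$, if there is one, and writing $i$ at the front.

**Theorem 4.1:** Let $\delta$ be optimal, and suppose that at least one of the following holds:

(a) $\delta$ searches $i$;

(b) $\alpha_ip_iR_i\ge c_i$;

(c) $\delta$ is not empty and $R_i=\max_jR_j$.

Then $\delta'$ is optimal, and $\delta$, unless it is empty, begins with a leading box.

**Proof:** If $\lambda=0$, no search can succeed, so $\delta$ is empty and none of (a), (b), (c) holds. Hence $\lambda>0$, and so $p_i>0$.

Let $B$ be the part of $\delta$ before its first search of $i$, or all of $\delta$ if there is no such search. Let $C$ be the sum of the costs of the looks in $B$, and $Q$ the probability that one of them wins. By (1), a look in box $j$ wins with probability at most $\alpha_jp_j\le\lambda c_j$. Summing over $B$ gives

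$$Q\le\lambda C. \tag{2}$$

Equality requires every box in $B$ to be leading.

*Case 1: $\delta$ searches $i$.* Write $\delta=(B,i,\gamma)$, so that $\delta'=(i,B,\gamma)$. These strategies consist of the same looks and so collect the same reward. If $(i,1)$ wins, $\delta'$ pays $C$ less than $\delta$. If a look in $B$ wins, $\delta'$ pays $c_i$ more. Otherwise they pay the same. Hence

$$f(\delta)-f(\delta')=\alpha_ip_iC-c_iQ=c_i(\lambda C-Q)\ge0. \tag{3}$$

Since $\delta$ is optimal, so is $\delta'$, and equality holds in (2). Thus every box in $(B,i)$ is leading.

*Case 2: $\delta$ never searches $i$.* Now $\delta=B$. With probability $1-Q\ge p_i>0$, no look in $B$ wins and the whole of $C$ is paid. The expected cost is therefore at least $(1-Q)C$. In particular $B$ is finite, and we may append a search of $i$. This changes the risk by

$$f(B,i)-f(B)=c_i(1-Q)-\alpha_ip_iR_i=c_i(1-Q-\lambda R_i). \tag{4}$$

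Under (b) we have $\lambda R_i\ge1$, so (4) is at most $0$. Under (c) we have $C>0$, and the expected reward is at most $R_iQ$. As $f(\delta)\le0$, the expected reward covers the expected cost, so

$$0<(1-Q)C\le R_iQ\le\lambda R_iC. \tag{5}$$

Here the first two inequalities give $R_i>0$, and the last then follows from (2). Dividing by $C$ shows again that (4) is at most $0$.

So $(B,i)$ is optimal. Case 1, applied to it, shows that $(i,B)=\delta'$ is optimal and that every box in $B$ is leading. Q.E.D.

Ross's results can now be read off. Parts (a) and (b) of the next corollary are his Theorem 5.2. Part (c) contains his Corollary 5.3 in the form explained in Section 3.

**Corollary 4.2:** Let $i$ be any leading box.

(a) If $\alpha_ip_iR_i\ge c_i$, then some optimal strategy begins with $i$.

(b) If no optimal strategy begins with $i$, then no optimal strategy searches $i$.

(c) Each optimal strategy either begins with a leading box or searches no leading box.

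**Proof:** For (a), apply Theorem 4.1(b) to the strategy given by Lemma 2.1. Parts (b) and (c) are the two conclusions of Theorem 4.1(a), which holds for every leading box. Q.E.D.

When all rewards are equal, every leading box satisfies the hypothesis of the next corollary. Its two parts are then Ross's Theorem 5.4 and Corollary 5.5.

**Corollary 4.3:** Let $i$ be a leading box with $R_i=\max_jR_j$.

(a) Either some optimal strategy begins with $i$, or the empty strategy is the unique optimal strategy.

(b) A strategy that begins with a box which is not leading is not optimal.

**Proof:** If there is a nonempty optimal strategy, both parts follow from Theorem 4.1(c). If there is none, (b) is immediate, and the empty strategy is optimal by Lemma 2.1. Q.E.D.

These statements also govern later searches. If an optimal strategy reaches a given stage with positive probability, its remainder is optimal for the posterior at that stage, since a better remainder would lower the total risk. With equal rewards, therefore, an optimal strategy at every such stage either stops or searches a box that is then leading.

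As Ross observed, the model also covers a penalty $K$ for quitting, of the kind considered by Chew [2]. Such a penalty has the same effect on the risk as raising every reward by $K$ and adding the constant $K$. Chew's unsearchable location is a box with $\alpha_j=0$, which our proof allows.
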